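\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\W}{\widetilde{W}}
\newcommand{\id}{{\rm id}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\keywords{optimal transport, generalized Wasserstein space, barycenter, weighted median, uniqueness, stability}
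\subjclass[2020]{49Q22, 49K40, 28A33}

\begin{document}
\title[Generalized Wasserstein barycenters and medians]{Generalized Wasserstein barycenters and weighted medians: uniqueness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the set of all barycenters of absolutely continuous measures for the generalized Wasserstein distance $\W_2^{a,b}$. It is an order interval, formed by the pointwise weighted medians of uniquely determined push-forwards of the data, and it is a single point unless some of the weights add up to $1/2$. When some of the measures on $\R^n$ may be singular, we find the necessary and sufficient condition for uniqueness to be guaranteed. It combines a majority condition on the weights with a count of dimensions. For equal weights and $n\geq 2$, the number of measures must be odd and all but one of them must be assumed absolutely continuous. Finally, we show that barycenters of bounded densities are H\"older stable, with the optimal exponent $1/3$, if no weights add up to $1/2$; that they have a H\"older continuous selection if one weight equals $1/2$; and that they have no continuous selection otherwise.
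\end{abstract}
\maketitle

\section{Introduction}

Agueh and Carlier proved that finitely many probability measures on $\R^n$ have a unique Wasserstein barycenter as soon as one of them is absolutely continuous \cite{AC}. The weights play no role in this statement. The same hypothesis gives uniqueness on compact Riemannian manifolds \cite{KimPass} and, for measures of different masses, in the Hellinger--Kantorovich space \cite{FMS}; see also \cite{CP}.

Another way to compare measures of different masses is the generalized Wasserstein distance of Piccoli and Rossi \cite{PR14,PR16}, in which mass can be created or removed at a price $a$ per unit. Its barycenters were studied by Chung and Trinh, who proved existence, duality and consistency \cite{CT}. They also observed that uniqueness can fail: the barycenters of $\delta_x$ and $3\delta_x$ with weights $(1/2,1/2)$ are the measures $q\delta_x$ with $1\leq q\leq 3$ \cite[Example 4.4]{CT}. In this example the data are singular, the weights split into two equal halves, and the solutions form an order interval. We ask which of these features are essential. What does the set of barycenters look like in general, and what replaces the uniqueness theorem of Agueh and Carlier?

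Let us fix the setting. Let $(X,d)$ be a proper metric space, $a,b>0$ and $k\geq2$. Let $\lambda_1,\dots,\lambda_k>0$ have sum $1$, and put $\lambda(S):=\sum_{i\in S}\lambda_i$ for $S\subset[k]:=\{1,\dots,k\}$. We call $S$ a \emph{tie} if $\lambda(S)=1/2$. Throughout, the data $\mu_1,\dots,\mu_k$ are finite nonnegative measures with compact supports, possibly zero. For a nonempty closed set $K\subset X$ we consider the problem
\[
(B_K)\qquad \min_{\mu\in\cM(K)}F(\mu),\qquad F(\mu):=\sum_{i=1}^k\lambda_i\W_2(\mu_i,\mu)^2,
\]
where $\cM(K)$ is the set of finite nonnegative measures concentrated on $K$ and $\W_p=\W_p^{a,b}$ is recalled in section 2. Its solutions are called \emph{barycenters}. The problem of \cite{CT} corresponds to $K=\bigcup_i\supp\mu_i$, and the unconstrained problem to $K=X$.

Using the lattice operations on measures, define the lower and upper weighted medians of $\eta_1,\dots,\eta_k\in\cM(X)$ by
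\[
\med^-(\eta_i):=\bigvee_{\lambda(S)>1/2}\ \bigwedge_{i\in S}\eta_i,\qquad
\med^+(\eta_i):=\bigvee_{\lambda(S)\geq1/2}\ \bigwedge_{i\in S}\eta_i .
\]
Our first result holds on every space with good transport behavior (Definition \ref{D-GTB}), for instance on $\R^n$, on complete Riemannian manifolds and on finite dimensional RCD spaces.

\begin{thm}\label{T-median}
Suppose that $(X,d,\fm)$ has good transport behavior and that $\mu_i\ll\fm$ for every $i$. Then there are Borel maps $T_i:X\to X$ such that, with $\eta_i:=(T_i)_\sharp\mu_i$, the solutions of $(B_K)$ are exactly the measures $\mu$ satisfying
\[
\med^-(\eta_i)|_K\leq\mu\leq\med^+(\eta_i)|_K .
\]
Moreover, there is a closed set $Z\subset K$ such that the two endpoints agree outside $Z$, and coincide on $Z$ with $\med^-(\mu_i)$ and $\med^+(\mu_i)$, respectively. In particular the barycenter is unique whenever $\med^-(\mu_i)=\med^+(\mu_i)$, which is always the case if there is no tie.
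\end{thm}

Conversely, every tie produces non-uniqueness for suitable absolutely continuous data (Lemma \ref{L-tie}).

Our main result says exactly how much absolute continuity is needed on $\R^n$. Fix a partition $[k]=A\sqcup N$ and integers $0\leq n_j\leq n-1$ for $j\in N$. Let $\cD$ be the class of data such that $\mu_i\ll\cL^n$ for $i\in A$, and for $j\in N$ the singular part of $\mu_j$ is concentrated on an $\cH^{n_j+1}$-null set. Here $\cL^n$ and $\cH^s$ are the Lebesgue and Hausdorff measures. Thus $n_j=0$ allows atoms, $n_j=1$ also allows rectifiable curves, and $n_j=n-1$ imposes no restriction on $\mu_j$. Consider the following conditions.
\begin{itemize}
\item[(a)] For every partition $A=S\sqcup S'$ one has $\max\{\lambda(S),\lambda(S')\}>1/2$.
\item[(b)] There is no tie, $\lambda(A)>1/2$, and $\sum_{j\in N}n_j<n$.
\item[(c)] $N=\{j\}$ for an index $j$ with $\lambda_j>1/2$.
\end{itemize}

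\begin{thm}\label{T-unique}
Let $X=\R^n$.
\begin{enumerate}
\item Problem $(B_{\R^n})$ has a unique solution for all data in $\cD$ if and only if {\rm(a)}, {\rm(b)} or {\rm(c)} holds.
\item Problem $(B_K)$ has a unique solution for all data in $\cD$ and all nonempty closed sets $K$ if and only if {\rm(a)} or {\rm(b)} holds.
\end{enumerate}
\end{thm}

For equal weights the contrast with \cite{AC} is particularly simple.

\begin{cor}\label{C-equal}
Let $K=X=\R^n$, $\lambda_i=1/k$ for all $i$, and $0\leq m\leq k$. Absolute continuity of $\mu_1,\dots,\mu_m$ guarantees uniqueness of the barycenter if and only if $k$ is odd and
\[
m\geq k-1\ \text{ when } n\geq2,\qquad m>k/2\ \text{ when } n=1.
\]
\end{cor}

In the last part of the paper we turn to consistency \cite[Theorem 4.5]{CT}, for which no rate is given in \cite{CT}. Pointwise medians are not continuous under weak convergence, so Theorem \ref{T-median} might suggest that barycenters are unstable. Whether they are is again decided by the weights. Let $\Omega:=[-R,R]^n$ with $R>0$, let $M>0$, and let $\cB$ be the class of data with $\mu_i\leq M\cL^n|_\Omega$ for every $i$.

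\begin{thm}\label{T-stable}
Let $X=\R^n$, and fix $q\geq1$ and a closed set $K\supset\Omega$.
\begin{enumerate}
\item Suppose that there is no tie. Let $(\mu_i)\in\cB$ and let $\nu_i\in\cM(\Omega)$ be arbitrary measures with $\delta_q:=\max_i\W_q(\mu_i,\nu_i)\leq1$. If $\mu$ is the barycenter of $(\mu_i)$ and $\nu$ is any barycenter of $(\nu_i)$, then
\begin{equation}\label{F-holder}
\W_1(\mu,\nu)\leq C\delta_q^{\,q/(q+1)},\quad\text{and for } q=2,\quad \W_2(\mu,\nu)\leq C\delta_2^{1/3},
\end{equation}
where $C$ depends only on $n,a,b,R,M,q$ and the weights. If $R\geq2\sqrt{2a}/b$, these exponents are optimal for every $n\geq1$ and all weights without a tie, even when $(\nu_i)\in\cB$.
\item If some weight equals $1/2$, then one can select a barycenter for each element of $\cB$ so that the selected barycenters satisfy \eqref{F-holder}.
\item In all remaining cases there is no weakly continuous selection of barycenters on $\cB$.
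\end{enumerate}
\end{thm}

For equal weights, the three cases are $k$ odd, $k=2$, and $k\geq4$ even.

We now compare these results with earlier work. Heinemann, Klatt and Munk studied the same barycenters for finitely supported data and equal weights. They showed that the pointwise median is a barycenter when the price of mass is so low that nothing is transported, and that the median of the total masses appears when it is very high, with a distinction according to the parity of $k$ \cite[Theorem 2.5]{HKM}. A regularized median also occurs as a step of the scaling algorithm of \cite{CPSV}. Theorem \ref{T-median} describes all barycenters, at every price.

The closest uniqueness theorem is due to Kitagawa and Pass \cite{KP}, following the work of Caffarelli and McCann \cite{CM} and Figalli \cite{Fig} on partial transport. There all data are absolutely continuous, the mass of the barycenter is prescribed, and each of its particles is matched with all $k$ measures. In $(B_K)$ a particle may be matched with only some of them, and this is the source of conditions (a)--(c).

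For Wasserstein barycenters, H\"older stability with exponent $1/6$ was proved in \cite{CDM}, under assumptions which include lower bounds on densities. Stability of transport maps under an upper bound alone was obtained in \cite{CPP,Mer}, and in the multi-marginal case in \cite{HZ}. The exponent $1/3$ is known to be optimal for Brenier maps from log-concave sources when $n\geq2$ \cite{OAI,WW}. We use ideas from this literature to control the maps $T_i$ (see Remark \ref{R-credit}). The additional difficulty here is to control the mass that is created or removed. We know of no earlier general uniqueness criterion or H\"older estimate for solutions of $(B_K)$ beyond finitely supported data.

Section 2 collects notation and basic facts on $\W_p$. Section 3 contains the optimality conditions and the proof of Theorem \ref{T-median}. Theorem \ref{T-unique} and Corollary \ref{C-equal} are proved in section 4, and Theorem \ref{T-stable} in section 5.

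\section{Preliminaries}

A metric space is proper if its closed balls are compact. For a signed measure $\mu$ we write $\mu^+$ for its positive part and $|\mu|$ for its total variation norm. A relation between measures holds \emph{on} a Borel set if it holds for their restrictions to that set. The marginals of $\gamma\in\cM(X\times X)$ are denoted by $\gamma^1,\gamma^2$, and $\gamma$ is a \emph{subcoupling} of $(\sigma,\mu)$ if $\gamma^1\leq\sigma$ and $\gamma^2\leq\mu$. We put
\[
c(x,y):=b^2d(x,y)^2,\qquad \ell:=\sqrt{2a}/b .
\]

\begin{definition}[\cite{PR14}, in the form used in \cite{CT}]
For $p\geq1$ and $\sigma,\mu\in\cM(X)$,
\[
\W_p(\sigma,\mu)^p:=\inf_{\gamma\in\cM(X\times X)}\Big\{a|\sigma-\gamma^1|+a|\mu-\gamma^2|+b^p\int d(x,y)^p\,d\gamma\Big\}.
\]
\end{definition}

We use the following facts from \cite{PR14,PR16} and \cite[Proposition 2.3, Corollary 1.3]{CT}. The function $\W_p$ is a metric, and weak convergence of measures on a fixed compact set implies convergence in $\W_p$. One has
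\begin{equation}\label{F-sub}
\W_p(\sigma,\mu)^p=\min_\gamma\Big\{a\big(|\sigma|+|\mu|-2|\gamma|\big)+b^p\int d(x,y)^p\,d\gamma\Big\},
\end{equation}
where $\gamma$ ranges over the subcouplings of $(\sigma,\mu)$, and
\begin{equation}\label{F-flat}
\W_1(\sigma,\mu)=\sup\Big\{\int f\,d(\sigma-\mu):\|f\|_\infty\leq a,\ \|f\|_{Lip}\leq b\Big\}.
\end{equation}
A minimizer in \eqref{F-sub} is concentrated on $\{b^pd^p\leq2a\}$, since deleting any other part would lower the cost.

\begin{lem}\label{L-basic}
Let $\sigma,\mu\in\cM(X)$. Then
\begin{enumerate}
\item $\W_2(\sigma,\mu)^2=\min\{\int c\,d\pi+a|\pi^2-\mu|:\pi\in\cM(X\times X),\ \pi^1=\sigma\}$;
\item $\W_2(\sigma,\mu)^2\geq a(|\sigma|-|\mu|)$, with equality if and only if $\mu\leq\sigma$;
\item $\W_2(\sigma,\mu)^2\leq\max\{1,2a\}\,\W_1(\sigma,\mu)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The inequality $\leq$ holds by definition. If $\gamma$ is optimal in \eqref{F-sub}, then $\pi:=\gamma+(\id,\id)_\sharp(\sigma-\gamma^1)$ gives equality, because $\pi^2-\mu=(\sigma-\gamma^1)-(\mu-\gamma^2)$.

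(2) The cost in \eqref{F-sub} equals $a(|\sigma|-|\mu|)+2a(|\mu|-|\gamma|)+\int c\,d\gamma$. The last two terms are nonnegative, and both vanish exactly when $\gamma=(\id,\id)_\sharp\mu$.

(3) An optimal subcoupling for $\W_1$ is concentrated on $\{bd\leq2a\}$, where $b^2d^2\leq2a\cdot bd$.
\end{proof}

One-sided formulas such as (1) are familiar in robust optimal transport \cite{MGSSY}. The next notion is a form of the one introduced in \cite{GKMS}.

\begin{definition}\label{D-GTB}
Let $\fm$ be a Borel measure on $X$ which is finite on compact sets. The space $(X,d,\fm)$ has good transport behavior if, whenever $u,v$ are bounded Lipschitz functions with $u(x)+v(y)\leq d(x,y)^2$ on $X\times X$, for $\fm$-a.e.\ $x$ there is at most one $y$ for which equality holds.
\end{definition}

On a complete Riemannian manifold with its volume, and in particular on $\R^n$, equality at a point of differentiability of $u$ forces $y=\exp_x(-\nabla u(x)/2)$ \cite{McC}, so the property follows from Rademacher's theorem. For finite dimensional RCD spaces see \cite{GRS}.

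\section{Barycenters as weighted medians}

A \emph{configuration} $(\pi,\mu)$ consists of a measure $\mu\in\cM(K)$ and plans $\pi_i\in\cM(X\times X)$ with $\pi_i^1=\mu_i$ for $i\in[k]$. We write $\eta_i:=\pi_i^2$ and
\[
\cE(\pi,\mu):=\sum_{i=1}^k\lambda_i\Big(\int c\,d\pi_i+a|\eta_i-\mu|\Big).
\]
By Lemma \ref{L-basic} (1), $\cE$ and $F$ have the same infimum, and $\mu$ is a barycenter if and only if it belongs to an optimal configuration.

For functions $u_i,v_i$ we set
\[
s_i(x,y):=c(x,y)-u_i(x)-v_i(y),\qquad V:=\sum_{i=1}^k\lambda_iv_i .
\]
Continuous functions $u_i,v_i:X\to[-a,a]$ are called \emph{admissible} if $s_i\geq0$ for all $i$ and $V\geq0$ on $K$. Substituting $c=s_i+u_i+v_i$ gives, for every configuration,
\begin{multline}\label{F-gap}
\cE(\pi,\mu)-\sum_i\lambda_i\int u_i\,d\mu_i=\int V\,d\mu+\sum_i\lambda_i\int s_i\,d\pi_i\\
+\sum_i\lambda_i\Big(\int(a+v_i)\,d(\eta_i-\mu)^++\int(a-v_i)\,d(\mu-\eta_i)^+\Big).
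\end{multline}
For admissible functions every term on the right is nonnegative.

If $w\leq a$ is a real function on a nonempty set $U\subset X$, define
\[
w^c(x):=\min\Big\{a,\ \inf_{y\in U}\big(c(x,y)-w(y)\big)\Big\},\qquad x\in X.
\]
Then $w^c$ takes values in $[-a,a]$. It is $2b^2\ell$-Lipschitz, because so is each function $\min\{a,c(\cdot,y)-w(y)\}$. Also $w^{cc}\geq w$ on $U$, and hence $w^{ccc}=w^c$. If $w:X\to[-a,a]$ is continuous, the infimum is attained by properness, and the truncation at $a$ is superfluous since one may take $y=x$.

For $K=\bigcup_i\supp\mu_i$ the next lemma corresponds to the existence and duality theorems of \cite[Section 4]{CT}. We give a proof for general $K$.

\begin{lem}\label{L-dual}
Problem $(B_K)$ has a solution. There are admissible functions with $u_i=v_i^c$, $v_i=u_i^c$ and $\sum_i\lambda_i\int u_i\,d\mu_i=\min_{\cM(K)}F$.
\end{lem}
\begin{proof}
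Let $K'$ be the compact set of points of $K$ within distance $\ell$ of $\bigcup_i\supp\mu_i$. An optimal subcoupling of $(\mu_i,\mu)$ is a subcoupling of $(\mu_i,\mu|_{K'})$, so $F(\mu|_{K'})\leq F(\mu)$ for $\mu\in\cM(K)$. On $\cM(K')$ the functional $F$ is weakly continuous, and $F(\mu)\geq a(|\mu|-\max_i|\mu_i|)$. Hence a minimizer exists.

Choose finitely supported measures $\mu_i^m$ on $\supp\mu_i$ converging weakly to $\mu_i$, and let $F_m$ be the corresponding functional. By the triangle inequality $\sqrt{F_m}\to\sqrt F$ uniformly. Choose an increasing sequence of nonempty finite sets $K_m\subset K$ with dense union. By \eqref{F-sub}, minimizing $F_m$ over $\cM(K_m)$ is the finite linear program
\[
\min\sum_i\lambda_i\Big(\int c\,d\gamma_i+a|\rho_i|+a|\rho_i'|\Big),\qquad\gamma_i^1+\rho_i=\mu_i^m,\quad\gamma_i^2+\rho_i'=\mu,
\]
in nonnegative variables $\gamma_i,\rho_i,\rho'_i,\mu$. Linear programming duality gives functions $u_i\leq a$ on $\supp\mu_i^m$ and $v_i\leq a$ on $K_m$ such that $s_i\geq0$, $V\geq0$ and
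\[
\sum_i\lambda_i\int u_i\,d\mu_i^m=\min_{\cM(K_m)}F_m\geq\inf_{\cM(K)}F_m .
\]
Replace $(u_i,v_i)$ by $(v_i^c,v_i^{cc})$. This does not decrease either function, keeps $s_i\geq0$, and makes both functions uniformly bounded and uniformly Lipschitz on $X$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to admissible functions with $\sum_i\lambda_i\int u_i\,d\mu_i\geq\min F$. Making the same replacement once more, we get $u_i=v_i^c$ and $v_i=u_i^c$. The opposite inequality follows from \eqref{F-gap}.
\end{proof}

For given data we fix such functions, and put $\Gamma_i:=\{s_i=0\}$. This set is closed, both of its projections are onto $X$, and $d(x,y)\leq\ell$ on $\Gamma_i$.

\begin{lem}\label{L-opt}
\begin{enumerate}
\item If $v_i(y)=-a$ and $(x,y)\in\Gamma_i$, then $x=y$. If $|v_i(y)|=a$, then $(y,y)\in\Gamma_i$.
\item In every optimal configuration, $\pi_i$ is concentrated on $\Gamma_i$, $\mu$ is concentrated on $K\cap\{V=0\}$, and
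\begin{gather*}
\mu\leq\eta_i\ \text{ on }\{v_i<a\},\qquad\mu\geq\eta_i\ \text{ on }\{v_i>-a\},\\
\mu\leq\eta_i\leq\mu_i\ \text{ on }\{v_i=-a\}.
\end{gather*}
\end{enumerate}
\end{lem}
\begin{proof}
(1) If $v_i(y)=-a$ and $(x,y)\in\Gamma_i$, then $a\geq u_i(x)=c(x,y)+a$, so $x=y$. Since such an $x$ exists, $(y,y)\in\Gamma_i$. If $v_i(y)=a$, then $-a\leq u_i(y)\leq-v_i(y)=-a$, so again $s_i(y,y)=0$.

(2) All terms on the right of \eqref{F-gap} vanish. This gives every assertion except $\eta_i\leq\mu_i$ on $\{v_i=-a\}$, which follows from (1).
\end{proof}

The set of points $x$ with more than one partner $y$ in $\Gamma_i$ is $\sigma$-compact. On its complement the unique partner $T_i(x)$ depends continuously on $x$, and we extend $T_i$ by the identity to a Borel map on $X$. If $(X,d,\fm)$ has good transport behavior, the exceptional set is $\fm$-null. By symmetry, $\fm$-a.e.\ $y$ then also has a unique partner $x$.

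\begin{proof}[Proof of Theorem \ref{T-median}]
By Lemma \ref{L-opt}, every optimal configuration has $\pi_i=(\id,T_i)_\sharp\mu_i$. Thus the plans and the measures $\eta_i=(T_i)_\sharp\mu_i$ are the same in all optimal configurations, and $\mu\in\cM(K)$ is a barycenter if and only if it minimizes $\sum_i\lambda_i|\eta_i-\mu|$. For real numbers $t_i$, the minimizers of $t\mapsto\sum_i\lambda_i|t_i-t|$ are characterized by $\lambda(\{i:t_i>t\})\leq1/2\leq\lambda(\{i:t_i\geq t\})$, that is,
\[
\max_{\lambda(S)>1/2}\ \min_{i\in S}t_i\leq t\leq\max_{\lambda(S)\geq1/2}\ \min_{i\in S}t_i .
\]
Applying this on $K$ to densities with respect to a dominating measure proves the first assertion.

Let $Z:=\{y\in K:V(y)=0\text{ and }|v_i(y)|=a\text{ for all }i\}$. Every barycenter vanishes outside $K\cap\{V=0\}$ and equals $\eta_i$ on $\{|v_i|<a\}$. Hence all barycenters agree outside $Z$.

For $y\in Z$ we have $(y,y)\in\Gamma_i$ for all $i$. There is an $\fm$-null Borel set $Z_0\subset Z$ such that, for $y\in Z\setminus Z_0$, no other pair in $\Gamma_i$ has $y$ as one of its coordinates. Therefore $\eta_i=\mu_i$ on $Z\setminus Z_0$ for all $i$, and so $\med^\pm(\eta_i)=\med^\pm(\mu_i)$ there. Finally, since $V=0$ on $Z$, the sets $\{v_i=-a\}$ cover $Z$. By Lemma \ref{L-opt} (2) every barycenter vanishes on $Z_0$, and so do the measures $\med^\pm(\mu_i)$.
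\end{proof}

The next lemma extends \cite[Example 4.4]{CT} to an arbitrary tie.

\begin{lem}\label{L-tie}
Let $S$ be a tie. If the set
\[
\{\mu\in\cM(K):\mu_j\leq\mu\leq\mu_i\text{ for all } i\in S,\ j\notin S\}
\]
is nonempty, then it is the set of barycenters.
\end{lem}
\begin{proof}
By Lemma \ref{L-basic} (2),
\[
F(\mu)\geq a\sum_{i\in S}\lambda_i(|\mu_i|-|\mu|)+a\sum_{j\notin S}\lambda_j(|\mu|-|\mu_j|),
\]
with equality exactly on the stated set. The right side does not depend on $\mu$.
\end{proof}

\begin{remark}
Theorem \ref{T-median} shows that barycenters of absolutely continuous data can differ only where no mass moves. A similar principle for partial transport with prescribed mass appears in \cite{Fig} and \cite[Lemma 3.1]{KP}.
\end{remark}

\section{The uniqueness problem with singular data}

From now on $X=\R^n$. The functions
\[
\phi_i(x):=\frac{|x|^2}2-\frac{u_i(x)}{2b^2},\qquad\psi_i(y):=\frac{|y|^2}2-\frac{v_i(y)}{2b^2}
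\]
are Legendre transforms of each other, and
\begin{equation}\label{F-fenchel}
s_i(x,y)=2b^2\big(\phi_i(x)+\psi_i(y)-x\cdot y\big).
\end{equation}
In particular they are convex, and $(x,y)\in\Gamma_i$ is equivalent to $y\in\partial\phi_i(x)$ and to $x\in\partial\psi_i(y)$. By Alexandrov's theorem \cite[Theorem 14.25]{V09}, at almost every point a convex function $\psi$ has a second order Taylor expansion, and its Hessian $D^2\psi$ is the differential of $\nabla\psi$. The dimension count in (b) comes from the following fact.

\begin{lem}\label{L-rank}
Let $\psi:\R^n\to\R$ be convex, let $0\leq r<n$ be an integer, and let $E$ be a Borel set with $\cH^{r+1}(E)=0$. Then $\rank D^2\psi\leq r$ almost everywhere on $\{\nabla\psi\in E\}$.
\end{lem}
\begin{proof}
The map $\nabla\psi$ is approximately differentiable almost everywhere. By \cite[3.1.8]{Fed}, almost all of $\R^n$ is therefore covered by countably many Borel sets $B$ on each of which $\nabla\psi$ agrees with a Lipschitz map $\Phi:\R^n\to\R^n$. We have $D\Phi=D^2\psi$ a.e.\ on $B$. Let $P:\R^n\to\R^{r+1}$ be a coordinate projection. Since $P(E)$ is Lebesgue null, the coarea formula shows that the $(r+1)$-dimensional Jacobian of $P\circ\Phi$ has integral zero over $B\cap\Phi^{-1}(E)$. Thus any $r+1$ rows of $D\Phi$ are linearly dependent almost everywhere on this set.
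\end{proof}

The next two lemmas provide the counterexamples. The first one starts from the classical non-uniqueness of optimal plans between orthogonal subspaces, and arranges the absolutely continuous data so that they express no preference among the solutions.

\begin{lem}\label{L-subspace}
Suppose that $A=S\sqcup S'$ with $\lambda(S),\lambda(S')<1/2$, and that $\sum_{j\in N}n_j\geq n$. Then there are data in $\cD$ for which $(B_{\R^n})$ has infinitely many solutions.
\end{lem}
\begin{proof}
Partition $\{1,\dots,n\}$ into possibly empty sets $I_j$, $j\in N$, where $I_j$ has at most $n_j$ elements. Let $P_j:\R^n\to\R^n$ be the orthogonal projection onto the span of the coordinate vectors $e_l$, $l\in I_j$. Put
\[
w_j:=\frac{\lambda_j}{\lambda(N)},\qquad\vartheta:=a\,\frac{\lambda(S)-\lambda(S')}{\lambda(N)},\qquad g_j(y):=b^2\Big(|y|^2-\frac{|P_jy|^2}{w_j}\Big).
\]
Then $\sum_jw_jg_j=0$, and $|\vartheta|<a$ because $\lambda(S),\lambda(S')<1/2$. Choose a cube $Q'=[-r,r]^n$ on which $|\vartheta|+|g_j|\leq a$ for all $j\in N$, and let $Q:=(\min_jw_j)Q'$. The maps $\Phi_j:=P_j/w_j$ send $Q$ into $Q'$. For $|t|\leq1$ let
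\[
\mu^t:=\big(1+t\sgn(y_1\cdots y_n)\big)\cL^n|_Q .
\]
Since $I_j$ omits at least one coordinate, $\mu_j:=(\Phi_j)_\sharp\mu^t$ does not depend on $t$. Put $\mu_i:=2\cL^n|_{Q'}$ for $i\in S$ and $\mu_i:=0$ for $i\in S'$. These data belong to $\cD$. We claim that every $\mu^t$ is a barycenter.

Let $p$ be the nearest point projection onto $Q'$. Set $v_i:=-a$ for $i\in S$, $v_i:=a$ for $i\in S'$, $v_j:=\vartheta+g_j\circ p$ for $j\in N$, and $u_i:=v_i^c$ for all $i$. Then $V=0$, so these functions are admissible. If $x\in Q'$ is in the range of $P_j$ and $y\in\R^n$, then
\begin{align*}
c(x,y)-v_j(y)&\geq c(x,p(y))-g_j(p(y))-\vartheta\\
&=b^2(1-w_j)|x|^2-\vartheta+\frac{b^2}{w_j}\,|P_jp(y)-w_jx|^2 .
\end{align*}
When $y\in Q$ and $x=\Phi_j(y)$, the inequality is an equality and the last term vanishes. Hence $y$ minimizes $c(x,\cdot)-v_j$, that is, $s_j(\Phi_j(y),y)=0$.

Take $\pi_j:=(\Phi_j,\id)_\sharp\mu^t$ for $j\in N$ and $\pi_i:=(\id,\id)_\sharp\mu_i$ for $i\in A$. Then $\int s_i\,d\pi_i=0$ for all $i$. Moreover $\eta_j=\mu^t$ for $j\in N$, $\eta_i\geq\mu^t$ for $i\in S$, and $\eta_i\leq\mu^t$ for $i\in S'$. So the right side of \eqref{F-gap} vanishes and $(\pi,\mu^t)$ is optimal.
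\end{proof}

\begin{lem}\label{L-two}
Suppose that $\mu_i=\sigma$ for a set of indices of weight $\alpha$, that $\mu_i=\tau$ for a disjoint set of weight $\beta$, and that $\mu_i=0$ otherwise, where $\alpha\geq\beta>0$ and $\alpha+\beta>1/2$. Put
\[
z(x,x'):=\frac{\alpha x+\beta x'}{\alpha+\beta},\qquad\theta:=\frac{b^2\alpha\beta}{\alpha+\beta},\qquad g:=a\max\{2\alpha-1,0\},
\]
and define $t_*>0$ by $\theta t_*^2=a(2\alpha+2\beta-1)-g$. If $\gamma$ maximizes
\[
\cG(\gamma):=\int\big(t_*^2-|x-x'|^2\big)\,d\gamma(x,x')
\]
among the subcouplings of $(\sigma,\tau)$, then $\mu_\gamma:=z_\sharp\gamma+\mathbf 1_{\{\alpha>1/2\}}(\sigma-\gamma^1)$ solves $(B_{\R^n})$.
\end{lem}
\begin{proof}
By \eqref{F-sub}, $a\alpha|\sigma|+a\beta|\tau|-F(\mu)$ is the maximum of
\begin{equation}\label{F-gain}
\alpha\int(2a-c)\,d\xi+\beta\int(2a-c)\,d\zeta-a|\mu|
\end{equation}
over subcouplings $\xi$ of $(\sigma,\mu)$ and $\zeta$ of $(\tau,\mu)$. Disintegrate them as $\xi=f(y)\xi_y(dx)\mu(dy)$ and $\zeta=h(y)\zeta_y(dx')\mu(dy)$, with probability kernels $\xi_y,\zeta_y$ and $0\leq f,h\leq1$. Then \eqref{F-gain} is the integral against $\xi_y(dx)\zeta_y(dx')\mu(dy)$ of
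\begin{multline*}
fh\big[a(2\alpha+2\beta-1)-\alpha c(x,y)-\beta c(x',y)\big]+f(1-h)\big[a(2\alpha-1)-\alpha c(x,y)\big]\\
+(1-f)h\big[a(2\beta-1)-\beta c(x',y)\big]-(1-f)(1-h)a .
\end{multline*}
We have $\beta\leq1/2$, and $\alpha c(x,y)+\beta c(x',y)\geq\theta|x-x'|^2$ with equality at $y=z(x,x')$. So the integrand is at most $fg+fh\,\theta(t_*^2-|x-x'|^2)$. Since $\int fh\,(\xi_y\otimes\zeta_y)\,d\mu(y)$ is a subcoupling of $(\sigma,\tau)$, the quantity \eqref{F-gain} is at most $g|\sigma|+\theta\cG(\gamma)$. This value is attained for $\mu=\mu_\gamma$ by
\[
\xi=(x,z)_\sharp\gamma+\mathbf 1_{\{\alpha>1/2\}}(\id,\id)_\sharp(\sigma-\gamma^1),\qquad\zeta=(x',z)_\sharp\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-unique}]
We first prove sufficiency. Fix data in $\cD$ and let $\mu_i^{ac}$ be the absolutely continuous part of $\mu_i$. For $j\in N$ choose a $\sigma$-compact $\cH^{n_j+1}$-null set $E_j$ which carries the singular part of $\mu_j$, and put $E_i:=\emptyset$ for $i\in A$. The sets
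\[
G_i:=\{y:(x,y)\in\Gamma_i\text{ for some }x\in E_i\}
\]
are $\sigma$-compact. In every optimal configuration $\eta_i=(T_i)_\sharp\mu_i^{ac}$ outside $G_i$. By Lemma \ref{L-opt}, every barycenter therefore equals $(T_i)_\sharp\mu_i^{ac}$ on $\{|v_i|<a\}\setminus G_i$. It follows that all barycenters agree outside the Borel set
\[
Y:=\{y\in K:V(y)=0,\text{ and }y\in G_i\text{ for every $i$ with }|v_i(y)|<a\}.
\]
Let $y\in Y$. As $G_i=\emptyset$ for $i\in A$, the sets $S:=\{i\in A:v_i(y)=-a\}$ and $S':=\{i\in A:v_i(y)=a\}$ partition $A$. Since $a(2\lambda(S')-1)\leq V(y)\leq a(1-2\lambda(S))$ and $V(y)=0$, we get
\begin{equation}\label{F-split}
\lambda(S)\leq1/2,\qquad\lambda(S')\leq1/2 .
\end{equation}

\emph{Case} (a). By \eqref{F-split} the set $Y$ is empty, so the barycenter is unique.

\emph{Case} (b). Since $\lambda(A)>1/2$, \eqref{F-split} gives $S\neq\emptyset$. Thus $Y$ is covered by the sets $\{v_i=-a\}$ with $i\in A$, and by Lemma \ref{L-opt} (2) every barycenter is absolutely continuous on $Y$. It is enough to show that $\cL^n(Y)=0$.

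For $y\in Y$ let $J(y):=\{j:|v_j(y)|<a\}\subset N$. This set is nonempty, for otherwise $V(y)=0$ would exhibit a tie. If a function has a second order expansion at a density point of one of its level sets, then its gradient and Hessian vanish there. So for almost every $y\in Y$ we have $D^2V(y)=0$, and $D^2v_i(y)=0$ for all $i\notin J(y)$. This means that
\[
\sum_{j\in J(y)}\lambda_jD^2\psi_j(y)=\lambda(J(y))\,I_n,
\]
where $I_n$ is the identity matrix. For $j\in J(y)$ we have $y\in G_j$, hence $\nabla\psi_j(y)\in E_j$. By Lemma \ref{L-rank}, for almost every $y\in Y$ the left side has rank at most $\sum_{j\in N}n_j<n$. The right side has rank $n$. Therefore $\cL^n(Y)=0$.

\emph{Case} (c), with $K=\R^n$ and $N=\{j\}$. Let $O:=\{V=0\}$. Since $\lambda_j>1/2$ and $V\geq0$ on $\R^n$, we have $v_j>-a$ everywhere and $v_j<a$ on $O$. By Lemma \ref{L-opt}, $\mu=\eta_j$ in every optimal configuration.

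Let $y\in O$ and choose any points $x_i$ with $(x_i,y)\in\Gamma_i$. The function $\sum_i\lambda_i(c(x_i,\cdot)-u_i(x_i))$ is at least $V\geq0$ and vanishes at $y$, so $y=\sum_i\lambda_ix_i$. As the points $x_i$ were chosen independently, each of them is uniquely determined by $y$. Write $x_i=\Phi_i(y)$; the maps $\Phi_i$ are continuous on $O$. Then $(\Phi_j)_\sharp\mu=\mu_j$. For $y\in Y$, Lemma \ref{L-opt} (1) gives $\Phi_i(y)=y$ for all $i\neq j$, and hence also $\Phi_j(y)=y$. Consequently
\[
\mu|_Y=\mu_j-(\Phi_j)_\sharp(\mu|_{O\setminus Y}),
\]
and the right side is the same for all barycenters.

We now prove necessity. Suppose that neither (a) nor (b) holds. If $S$ is a tie, take $\mu_i=\cL^n|_{[0,1]^n}$ for $i\in S$ and $\mu_i=0$ otherwise. By Lemma \ref{L-tie}, $(B_{\R^n})$ has many solutions. If there is no tie, then $\lambda(A)\neq1/2$ and three cases remain.

If $\lambda(A)>1/2$, the failure of (a) and (b) gives the hypotheses of Lemma \ref{L-subspace}, so uniqueness fails for $(B_{\R^n})$.

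If $\lambda(A)<1/2$ and $N$ has at least two elements, split $N$ into two sets of weights $\alpha\geq\beta>0$. Apply Lemma \ref{L-two} with $\sigma=\delta_0$ and $\tau=\delta_{t_*e_1}$. Both $0$ and $\sigma\otimes\tau$ maximize $\cG$, and they give different solutions of $(B_{\R^n})$.

The only remaining case is (c), and this proves (1). To finish the proof of (2), assume (c) and take $\mu_j=\delta_0$, $\mu_i=0$ for $i\neq j$, and $K=\{z\}$ with $\lambda_jb^2|z|^2=a(2\lambda_j-1)$. By \eqref{F-sub}, $F(t\delta_z)=a\lambda_j+a\max\{t-1,0\}$ for $t\geq0$. So $t\delta_z$ is a barycenter for every $t\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-equal}]
Take $A=\{1,\dots,m\}$ and $n_j=n-1$. Condition (c) never holds. If $k$ is even there is a tie, and uniqueness fails. If $k$ is odd, then (a) holds only for $m=k$, while (b) says that $m>k/2$ and $(k-m)(n-1)<n$. The last inequality is automatic for $n=1$, and is equivalent to $m\geq k-1$ for $n\geq2$.
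\end{proof}

\begin{remark}
If $\lambda(A)\geq1/2$, the condition ``{\rm(a)} or {\rm(b)}'' is also necessary and sufficient for the particular choice $K=\bigcup_i\supp\mu_i$ of \cite{CT}. Indeed, the counterexamples then come from Lemma \ref{L-tie}, or from Lemma \ref{L-subspace} with $S\neq\emptyset$, and the barycenters constructed there are supported in this set. We do not classify the case $\lambda(A)<1/2$ for this choice of $K$.
\end{remark}

\section{Stability and continuous selections}

In this section $(\mu_i)\in\cB$, $K\supset\Omega$, and $(\pi,\mu)$ is an optimal configuration, so that $\pi_i=(\id,T_i)_\sharp\mu_i$. The letter $C$ denotes constants as in Theorem \ref{T-stable}. For another configuration $(\tilde\pi,\nu)$ with the same data, we write $\tilde\eta_i:=\tilde\pi_i^2$ and
\[
\varepsilon:=\cE(\tilde\pi,\nu)-\cE(\pi,\mu),\qquad\Delta:=\sum_i\lambda_i\int|y-T_i(x)|\,d\tilde\pi_i(x,y).
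\]
Note that $\varepsilon$ is the right side of \eqref{F-gap} for $(\tilde\pi,\nu)$.

\begin{lem}\label{L-maps}
For all weights, $\Delta\leq C\sqrt\varepsilon$.
\end{lem}
\begin{proof}
For a.e.\ $x$ and all $y,z\in\R^n$, the inequality $s_i(x+z,y)\geq0$, \eqref{F-fenchel} and $T_i(x)\in\partial\phi_i(x)$ give
\[
z\cdot y\leq\frac{s_i(x,y)}{2b^2}+\phi_i(x+z)-\phi_i(x),\qquad-z\cdot T_i(x)\leq\phi_i(x-z)-\phi_i(x).
\]
Adding these, taking $z=\pm te_l$ with $t>0$, and summing over $l$, we get
\[
|y-T_i(x)|\leq\frac{n\,s_i(x,y)}{2b^2t}+\frac1t\sum_{l=1}^n\big(\phi_i(x+te_l)+\phi_i(x-te_l)-2\phi_i(x)\big).
\]
The second differences are nonnegative. Let $\varphi$ be the restriction of $\phi_i$ to a line parallel to $e_l$, parametrized by the $l$-th coordinate. As $u_i$ is $2b^2\ell$-Lipschitz, $|\varphi'(r)-r|\leq\ell$ for a.e.\ $r$. Therefore
\begin{multline*}
\int_{-R}^R\big(\varphi(r+t)+\varphi(r-t)-2\varphi(r)\big)\,dr\\
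=\int_0^t\int_{-h}^h\big(\varphi'(R+r)-\varphi'(-R+r)\big)\,dr\,dh\leq2(R+\ell)t^2 .
\end{multline*}
Using $\mu_i\leq M\cL^n|_\Omega$, Fubini's theorem and \eqref{F-gap}, we obtain
\[
\Delta\leq\frac{n\varepsilon}{2b^2t}+2nM(2R)^{n-1}(R+\ell)\,t .
\]
It remains to minimize over $t>0$.
\end{proof}

The next lemma is where the absence of ties is used. The potentials give a Lipschitz partition of unity, by means of which the median of the $\eta_i$ is written as a linear combination of them.

\begin{lem}\label{L-growth}
If there is no tie, then $\W_1(\mu,\nu)\leq C(\sqrt\varepsilon+\varepsilon)$.
\end{lem}
\begin{proof}
Put
\[
\kappa:=\min_{S\subset[k]}|2\lambda(S)-1|>0,\qquad h_i:=a-|v_i|,\qquad H:=|V|+\sum_i\lambda_ih_i .
\]
At a given point choose signs $\epsilon_i\in\{-1,1\}$ with $v_i=\epsilon_i|v_i|$. Then $a\epsilon_i=v_i+\epsilon_ih_i$, so
\[
a\kappa\leq\Big|a\sum_i\lambda_i\epsilon_i\Big|\leq H .
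\]
Let $\|f\|_\infty\leq a$ and $\|f\|_{Lip}\leq b$, and set $f_i:=fh_i/H$ and $f_0:=f|V|/H$. Then
\[
f=f_0+\sum_{i=1}^k\lambda_if_i,\qquad|f_0|\leq|V|/\kappa,\qquad|f_i|\leq h_i/\kappa,\qquad\|f_i\|_{Lip}\leq C .
\]
Since $h_i\leq a\pm v_i$, and $V\geq0$ on $K$, identity \eqref{F-gap} gives
\[
\Big|\int f\,d\nu-\sum_{i=1}^k\lambda_i\int f_i\,d\tilde\eta_i\Big|\leq\frac\varepsilon\kappa .
\]
For the optimal configuration the same inequality reads $\int f\,d\mu=\sum_i\lambda_i\int f_i\,d\eta_i$. Hence
\[
\Big|\int f\,d(\nu-\mu)\Big|\leq\frac\varepsilon\kappa+\sum_{i=1}^k\lambda_i\int|f_i(y)-f_i(T_i(x))|\,d\tilde\pi_i\leq\frac\varepsilon\kappa+C\Delta .
\]
We conclude by \eqref{F-flat} and Lemma \ref{L-maps}.
\end{proof}

\begin{lem}\label{L-swap}
Let $\nu_i\in\cM(\Omega)$ satisfy $\delta:=\max_i\W_q(\mu_i,\nu_i)\leq1$, and let $(\pi',\nu)$ be an optimal configuration for the data $(\nu_i)$, with second marginals $\eta_i'$. For all weights, there is a configuration $(\tilde\pi,\nu)$ for the data $(\mu_i)$ such that
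\[
a|\tilde\eta_i-\eta_i'|\leq\delta^q\ \text{ for all } i,\qquad\varepsilon\leq C\delta^{2q/(q+1)} .
\]
\end{lem}
\begin{proof}
Let $\gamma_i$ be an optimal subcoupling for $\W_q(\mu_i,\nu_i)$, and let $(\pi'_{i,x'})_{x'}$ be the disintegration of $\pi_i'$ with respect to $\nu_i$. Define
\[
\Sigma_i(dx,dx',dy,dy'):=\gamma_i(dx,dx')\,\delta_{T_i(x)}(dy)\,\pi'_{i,x'}(dy').
\]
Then $\pi_i=(x,y)_\sharp\Sigma_i+\omega_i$ and $\pi_i'=(x',y')_\sharp\Sigma_i+\omega_i'$ with $\omega_i,\omega_i'\geq0$, and
\[
a(|\omega_i|+|\omega_i'|)+b^q\int|x-x'|^q\,d\Sigma_i\leq\delta^q .
\]
Exchange the destinations by setting
\[
\tilde\pi_i:=(x,y')_\sharp\Sigma_i+\omega_i,\qquad\tilde\pi_i':=(x',y)_\sharp\Sigma_i+\omega_i' .
\]
These plans have first marginals $\mu_i$ and $\nu_i$. Their second marginals differ from $\eta_i'$ and $\eta_i$, respectively, by at most $\delta^q/a$ in total variation. By optimality $\cE(\tilde\pi',\mu)\geq\cE(\pi',\nu)$, so
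\begin{align*}
\varepsilon&\leq\cE(\tilde\pi,\nu)+\cE(\tilde\pi',\mu)-\cE(\pi,\mu)-\cE(\pi',\nu)\\
&\leq2b^2\sum_i\lambda_i\int(x-x')\cdot(y-y')\,d\Sigma_i+2\delta^q .
\end{align*}
As $\omega_i$ is concentrated on the graph of $T_i$, we have $\sum_i\lambda_i\int|y-y'|\,d\Sigma_i=\Delta$. Also $|y-y'|\leq2R\sqrt n+2\ell$ holds $\Sigma_i$-a.e., since optimal plans move mass by at most $\ell$. H\"older's inequality and Lemma \ref{L-maps} now give
\[
\varepsilon\leq C\delta\,\Delta^{1-1/q}+2\delta^q\leq C\delta\,\varepsilon^{(q-1)/(2q)}+2\delta^q,
\]
where powers with exponent zero are read as $1$. Hence $\varepsilon\leq C\max\{\delta^{2q/(q+1)},\delta^q\}$. Since $\delta\leq1$ and $q\geq2q/(q+1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-stable}]
(1) The first estimate in \eqref{F-holder} follows from Lemmas \ref{L-swap} and \ref{L-growth}. The second follows from the first and Lemma \ref{L-basic} (3).

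To prove optimality, split $[k]$ into two nonempty sets, of weights $\alpha>1/2$ and $\beta=1-\alpha$. In Lemma \ref{L-two} we then have $t_*=\ell/\sqrt\alpha<2\ell$. For small $r>0$ let $\sigma$ be the restriction of $M\cL^n$ to $[0,r]\times[0,\ell]^{n-1}$, and let $\tau_\pm$ be its translate by $(t_*\pm r)e_1$. The data built from $(\sigma,\tau_+)$ and from $(\sigma,\tau_-)$ belong to $\cB$, and their distance satisfies
\[
\delta_q^{\,q}\leq(2br)^q|\sigma|\leq Cr^{q+1}.
\]

The supports of $\sigma$ and $\tau_+$ are at distance $t_*$. So $\gamma=0$ maximizes $\cG$, and $\sigma$ solves $(B_{\R^n})$ for the first data. For the second data put $t:=t_*-r$. Then
\[
t_*^2-|x-x'|^2\leq2tx_1+\big(t_*^2+t^2-2tx_1'\big),
\]
with equality when $x'=x+te_1$. The first summand is nonnegative on $\supp\sigma$ and the second on $\supp\tau_-$. Hence the translation plan maximizes $\cG$, and the translate $\sigma'$ of $\sigma$ by $\beta te_1$ solves $(B_{\R^n})$.

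Both $\sigma$ and $\sigma'$ are supported in $\Omega\subset K$, so they also solve $(B_K)$. For small $r$ their supports are at distance at least $\beta t_*/2$, and \eqref{F-sub} gives
\[
\W_p(\sigma,\sigma')^p\geq\min\{2a,(b\beta t_*/2)^p\}\,M\ell^{n-1}r,\qquad p=1,2.
\]
Letting $r\to0$ shows that neither exponent in \eqref{F-holder} can be increased.

(2) Let $\lambda_j=1/2$. We select $\eta_j$, which is determined by the data, as we saw in the proof of Theorem \ref{T-median}. By Lemma \ref{L-opt} (2), $\eta_j\leq\mu+\mu_j$, so $\eta_j\in\cM(K)$. Every set of weight greater than $1/2$ contains $j$, and $\{j\}$ has weight $1/2$. Thus $\med^-(\eta_i)\leq\eta_j\leq\med^+(\eta_i)$, and $\eta_j$ is a barycenter. If $\eta_j'$ is the measure selected for $(\nu_i)\in\cB$, then Lemmas \ref{L-swap} and \ref{L-maps} give
\[
\W_1(\eta_j,\eta_j')\leq\W_1(\eta_j,\tilde\eta_j)+a|\tilde\eta_j-\eta_j'|\leq2b\Delta+\delta_q^{\,q}\leq C\delta_q^{\,q/(q+1)} .
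\]
The estimate for $\W_2$ follows as before.

(3) Now there is a tie $S$ such that both $S$ and its complement have at least two elements. Let $\rho:=\frac M3\cL^n|_\Omega$ and $o_m(x):=\sin(mx_1)$. Consider the data $\mu_i=2\rho$ for $i\in S$ and $\mu_i=\rho$ for $i\notin S$. We construct two sequences in $\cB$ converging weakly to these data.

In the first, replace two of the measures indexed by $S$ with $(2+o_m)\rho$ and $(2-o_m)\rho$. By Lemma \ref{L-tie}, every barycenter is at most $(2-|o_m|)\rho$, whose mass tends to $(2-2/\pi)|\rho|$.

In the second, replace two of the measures indexed by the complement of $S$ with $(1+o_m)\rho$ and $(1-o_m)\rho$. Every barycenter is then at least $(1+|o_m|)\rho$, whose mass tends to $(1+2/\pi)|\rho|$.

Since $2-2/\pi<1+2/\pi$, not even the total mass of a selection can be continuous at $(\mu_i)$.
\end{proof}

\begin{remark}\label{R-credit}
Lemma \ref{L-maps} is an $L^1$ form of M\'erigot's estimate \cite{Mer}, which bounds the squared $L^2$ distance from a plan to the optimal map by the square root of its excess cost; see also \cite{CPP,Ruan}. Gluing an optimal plan to a coupling of the perturbed marginals, as in Lemma \ref{L-swap}, is likewise a known device \cite{HZ,Ruan}. Lemma \ref{L-growth} and the examples above are specific to the total variation penalty. The example in part (1) uses the threshold distance $t_*$ beyond which matching stops, and for this reason it works already on the line.
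\end{remark}

\end{document}
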